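# Plain LRSVRG-IMC: Escaping Saddle Points in Polynomial Time with Sampling Noise Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inductive matrix completion (IMC) predicts missing entries from row and column features, and it is commonly solved through a nonconvex factorization. Saddle points can stall such solvers, and stochastic variance reduced gradient (SVRG) methods have been reported to get past them. However, the existing polynomial-time guarantees for SVRG add a perturbation or a curvature search, because its own noise vanishes at stationary points. We prove that its own noise is enough. If any two low-rank matrices are both visible in some observed entry, the semi-stochastic SVRG iteration finds a second-order stationary point in polynomial time, for arbitrary data and from every non-stationary start in which one factor dominates the other. For well-spread features, it recovers a rank-$r$ matrix with $n$ features from $O(rn\log n)$ entries, without spectral initialization or projection. We also construct noiseless IMC instances on which it takes polynomial time, while gradient descent takes exponential time from every point of a ball.

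## 1 Introduction

Recommendation, multi-label learning and link prediction all ask for the missing entries of a matrix whose rows and columns carry features. IMC uses these features to replace the ambient dimension $d$ by the feature dimension $n$ (Jain and Dhillon, 2013; Xu et al., 2013). Zhang et al. (2018) gave a linearly convergent nonconvex method with $O(r^2n\log n\log d)$ samples. Yang and Ma (2026) obtained $O(r^2n\log d)$ and allowed noise. Both analyses need a spectral initial point and a projection step. Zilber and Nadler (2022) showed that with $O(n^2\log d)$ samples, every stationary point is a global minimum or a strict saddle. McRae (2026) proved this for $O(rn\log n)$ independent sub-Gaussian rank-one measurements. Such results do not say how long an algorithm stays near the saddles.

Yu et al. (2022) proposed LRSVRG-IMC, which uses the semi-stochastic gradient of Wang et al. (2017). They reported that it leaves saddles where gradient descent stalls, that its projection is never used, and that $O(rn\log n)$ samples suffice. Their analysis is local and covers none of these observations.

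The general theory does not cover them either. Randomly initialized gradient descent avoids strict saddles (Lee et al., 2016), but it may need exponential time (Du et al., 2017). Stochastic gradients escape quickly when their noise is bounded below along negative curvature (Daneshmand et al., 2018). SVRG (Johnson and Zhang, 2013) violates hypotheses of this kind, as noted by Qiu et al. (2026), who study asymptotic avoidance without them. Polynomial bounds for variance reduction therefore add a random perturbation (Ge et al., 2019), a separate SGD step (Liang et al., 2021), or a curvature search (Allen-Zhu and Li, 2018).

In this paper, we show that no such addition is needed. Our contributions are: (1) Under an overlap condition on the observed entries, the bare semi-stochastic iteration escapes strict saddles in polynomial time (Theorem 1). The proof also gives a theorem for standard SVRG on general finite sums (Theorem 4). To our knowledge, these are the first polynomial-time escape guarantees for SVRG that use only its own sampling noise. (2) For well-spread features, the iteration recovers the matrix globally from $O(rn\log n)$ samples with no projection (Theorem 2). (3) It can be exponentially faster than gradient descent (Theorem 3).

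## 2 SVRG-based Formulation

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $\|\cdot\|_{2,\infty}$ for the largest row norm. Let $d=\max\{d_1,d_2\}$ and $n=\max\{n_1,n_2\}$. The rows of $X$ indexed by $S$ form $X_S$, and $e_i$ is a standard basis vector. The letters $c,C$ and the symbol $O(\cdot)$ refer to absolute constants.

### 2.2 Problem Setup

The feature matrices $X_L\in\mathbb R^{d_1\times n_1}$ and $X_R\in\mathbb R^{d_2\times n_2}$ have orthonormal columns. We observe entries $L_{ij}$ on a set $\Omega$ with sampling rate $p$. For $\omega=(i,j)\in\Omega$, put
$$A_\omega=p^{-1/2}X_L^Te_ie_j^TX_R,\qquad b_\omega=p^{-1/2}L_{ij},\qquad \|D\|_\Omega^2=\sum_{\omega\in\Omega}\langle A_\omega,D\rangle^2 .$$
For $Z=[U;V]$ with $U\in\mathbb R^{n_1\times r}$ and $V\in\mathbb R^{n_2\times r}$, the objective is
$$F(Z)=\mathcal L(UV^T),\qquad \mathcal L(M)=\frac12\sum_{\omega\in\Omega}(\langle A_\omega,M\rangle-b_\omega)^2. \tag{1}$$
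The data are *exact* if the observed entries come from $X_LM^*X_R^T$ with $\operatorname{rank}M^*=r$. In that case let $M^*=\bar U\Sigma\bar V^T$ be the compact SVD.

Escaping saddles requires only the first property below. The other two are used for recovery.

*Property 1 ($\gamma$-overlap).* For any two matrices $D,D'$ of rank at most $2r$, some $\omega\in\Omega$ satisfies both $|\langle A_\omega,D\rangle|\ge\gamma\|D\|$ and $|\langle A_\omega,D'\rangle|\ge\gamma\|D'\|$.

This is a quantitative low-rank form of the complement property in phase retrieval (Balan et al., 2006). It does not involve the observed values.

*Property 2 ($\beta$-spread).* For some $\beta\in(0,1)$, each feature matrix $X$, with $d'$ rows, satisfies $\|X_S\|_2^2\le1/200$ whenever $|S|\le\beta d'$, and $X_S^TX_S\succeq\beta I$ whenever $|S|\ge d'/10$.

Uniformly random orthonormal features with $d_i\ge Cn_i$ have this property with high probability, for an absolute $\beta$ (Lemma 7).

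*Property 3 (incoherence).* We have $\|X_L\|_{2,\infty}^2\le\mu_1n_1/d_1$ and $\|X_L\bar U\|_{2,\infty}^2\le\mu_0r/d_1$, and the corresponding bounds for $X_R$ and $X_R\bar V$.

**Definition 1.** A start $Z_0$ is *$\theta$-admissible*, for $\theta>0$, if $U_0^TU_0-V_0^TV_0\succeq\theta I$ and $\nabla F(Z_0)\ne0$.

**Definition 2.** A point $Z$ is an *$(\epsilon,\lambda)$-second-order stationary point* if $\|\nabla F(Z)\|\le\epsilon$ and $\nabla^2F(Z)\succeq-\lambda I$.

## 3 Plain LRSVRG-IMC Algorithm

**Algorithm 1** Plain LRSVRG-IMC

> **Input:** data $(A_\omega,b_\omega)$; step size $\tau$; epoch length $m\ge2$; batch rate $q\in(0,\frac12]$; start $Z_0$.
>
> **for** $s=0,1,2,\dots$ **do**
> 1. Set $Z^0=Z_s$, $\tilde M=U_sV_s^T$ and $\tilde G=\nabla\mathcal L(\tilde M)$.
> 2. **for** $k=0,\dots,m-1$ **do**
>    - Put each $\omega\in\Omega$ into the batch $\Omega_k$ independently with probability $q$.
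>    - $G^k=\tilde G+q^{-1}\sum_{\omega\in\Omega_k}\langle A_\omega,U^k(V^k)^T-\tilde M\rangle A_\omega$.
>    - $U^{k+1}=U^k-\tau G^kV^k$ and $V^{k+1}=V^k-\tau (G^k)^TU^k$.
> 3. Set $Z_{s+1}=Z^m$.

We call the $Z_s$ *snapshots* and write $h=m\tau$. The search direction is the semi-stochastic one used by Yu et al. (2022). We remove their spectral initialization, projection and balancing penalty. We also draw fresh batches instead of fixing a partition, and we take the last inner iterate as the next snapshot.

The semi-stochastic form matters in the proof. The same matrix $G^k$ acts on both current factors, so $U^TU-V^TV$ is conserved up to second order, whatever the batches are. This conservation is known for gradient descent (Du et al., 2018), and Min et al. (2021) used it to keep a factor away from rank deficiency. Here it ensures that the sampling noise can reach the directions of negative curvature.

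The imbalance in Definition 1 does not restrict the initial estimate, since every matrix of rank at most $r$ has such a factorization. For example, one may take $V_0=0$ and any $U_0$ of full rank with $\nabla\mathcal L(0)^TU_0\ne0$.

## 4 Analysis of Plain LRSVRG-IMC

For a failure probability $\delta\in(0,1)$, define
$$P=\max\Big\{(n_1+n_2)r,\ \sum_\omega\|A_\omega\|^2,\ \sum_\omega b_\omega^2,\ \|Z_0\|,\ \frac1\gamma,\ \frac1\theta,\ \frac1q\Big\},\qquad \ell=\log\frac{e}{\tau\delta\min\{1,\|\nabla F(Z_0)\|\}} .$$

*Theorem 1 (Escape without perturbation).* Let $A_\omega$ be any matrices with Property 1, let $b_\omega$ be arbitrary, and let $Z_0$ be $\theta$-admissible. Let $\lambda\in(0,1]$ and $h\le(\lambda/P)^C$. Then for all $\epsilon,\delta\in(0,1)$, with probability at least $1-\delta$ over the batches, some snapshot $Z_s$ with
$$s\le\frac1{h\epsilon^2}\Big(\frac{P\,(\ell+\log(1/\epsilon))}{\lambda}\Big)^{C}$$
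is an $(\epsilon,\lambda)$-second-order stationary point.

The start may be chosen adversarially. In particular, it may be a point from which gradient descent converges to a saddle. The size of the initial gradient enters only through a logarithm.

*Theorem 2 (Global recovery).* Suppose the data are exact, $\|M^*\|_2=1$, $\kappa=1/\sigma_r(M^*)$, and Properties 2 and 3 hold. Let each entry be observed independently with probability $p$, where
$$N:=pd_1d_2\ \ge\ C\beta^{-2}\mu_0\mu_1\,rn\log(2n/\delta_0). \tag{2}$$
With probability at least $1-\delta_0$ over $\Omega$, the following holds for every $\theta>0$ and every $\theta$-admissible start. Put $\bar P=N+\kappa+\|Z_0\|+1/\theta+1/q$ and let $h\le\bar P^{-C}$. Then, with probability at least $1-\delta$ over the batches,
$$\|U_sV_s^T-M^*\|\le\epsilon\quad\text{for all }\epsilon\in(0,1)\text{ and all }s\ge h^{-1}\bar P^{C}\big(\ell^C+\log(1/\epsilon)\big). \tag{3}$$

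The step size does not depend on $\delta$, so recovery is almost sure over the batches. The sample size does not depend on $d$ or $\kappa$. For comparison, Yang and Ma (2026) need order $\kappa^2\mu_0^2\mu_1r^2n\log d$ samples, but they do not assume Property 2.

*Theorem 3 (Exponential separation).* There are absolute constants $\varrho,h_0>0$ such that, for every $n\ge3$, there is an exact IMC instance of size $n^{O(1)}$ with $r=1$, $\|M^*\|=1$ and no spurious local minima, together with a ball of radius $\varrho$. From every $Z_0$ in this ball:

- (a) Gradient descent on $F$, with any step sizes in $(0,h_0]$, has $\|UV^T-M^*\|\ge1/2$ during its first $2^n$ iterations.
- (b) We have $\|\nabla F(Z_0)\|\ge1/50$. With $\bar P=n+1/q$ and $h\le\bar P^{-C}$, Algorithm 1 satisfies (3) with probability at least $1-\delta$.

The observed set in Theorem 3 is constructed, not sampled uniformly. The last theorem does not involve low-rank structure.

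*Theorem 4 (Standard SVRG).* Let $F=\sum_{\omega\in\Omega}f_\omega$ with each $f_\omega\in C^3$, and let $\nabla F(Z_0)\neq0$. Let $P$ bound the dimension, $1/q$, $F(Z_0)-\inf F$, and $\sum_\omega\sup_Z\|\nabla^jf_\omega(Z)\|_2$ for $j=2,3$. Suppose that wherever $\|\nabla F(Z)\|\le1/P$ and $\lambda_{\min}(\nabla^2F(Z))\le-\lambda$, a unit eigenvector $v$ for $\lambda_{\min}$ satisfies
$$\max_\omega|\langle v,\nabla^2f_\omega(Z)w\rangle|\ge\|w\|/P\quad\text{for all }w. \tag{4}$$
Then the step size condition and conclusion of Theorem 1 apply to the standard SVRG direction $\nabla F(Z_s)+q^{-1}\sum_{\omega\in\Omega_k}(\nabla f_\omega(Z^k)-\nabla f_\omega(Z_s))$.

*Remark 1 (Computational complexity).* For IMC, an epoch costs $O(m|\Omega|nr)$ arithmetic operations. The exponents in our bounds are large, and we have not tried to optimize them. We do not claim to match the gradient complexity of perturbed SVRG.

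*Remark 2 (Hypotheses).* Some condition on the start is necessary. The algorithm never moves from a stationary point, and a vector in the kernel of $Z_0$ stays in the kernel of every iterate. Some condition on the features is also necessary. Take $X_L=X_R=I_3$, $p=1$, $M^*=\operatorname{diag}(1,0,1)$, $U_0=(e_1\ e_2)$ and $V_0=0$. The third rows of $U$ and $V$ then stay zero, although every entry is observed.

## 5 Conclusions

The noise of SVRG shrinks as the iterates approach a saddle, but under the overlap condition it still forces an escape in polynomial time. For IMC, this gives global recovery at a near-optimal sample size and an exponential advantage over gradient descent. It remains open whether the same holds at the larger step sizes of first-order SVRG theory, or with a fixed partition into batches.

# Appendix

## A Detailed proof material of Theorems 1 and 4

Write $w=[w_U;w_V]$ and $M=UV^T$. The derivative of $Z\mapsto UV^T$ and its adjoint are
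$$\mathcal J_Zw=w_UV^T+Uw_V^T,\qquad \mathcal J_Z^*G=[GV;G^TU].$$
The operator $\mathcal J_Z$ is linear in $Z$, and $\|\mathcal J_Z\|_2\le\|Z\|$. Let $\mathcal H=\sum_{\omega\in\Omega}\langle A_\omega,\cdot\rangle A_\omega$, and for a batch $\Omega'$ let $\mathcal H_{\Omega'}=q^{-1}\sum_{\omega\in\Omega'}\langle A_\omega,\cdot\rangle A_\omega$. The search direction at $Z$ with snapshot $\tilde Z$ is
$$\mathcal G_{\Omega'}(Z,\tilde Z)=\mathcal J_Z^*\big(\nabla\mathcal L(\tilde M)+\mathcal H_{\Omega'}(M-\tilde M)\big),\qquad \mathcal G_{\Omega'}(Z,Z)=\nabla F(Z).$$
At a point $Z$, put $G=\nabla\mathcal L(M)$, $g=\nabla F(Z)$ and $H=\nabla^2F(Z)$. Then
$$Hw=\mathcal J_Z^*\mathcal H\mathcal J_Zw+[Gw_V;G^Tw_U]. \tag{5}$$
The derivative $H_{\Omega'}$ of $\mathcal G_{\Omega'}$ in its first argument at $(Z,Z)$ is given by (5) with $\mathcal H_{\Omega'}$ in place of $\mathcal H$. Finally, let
$$x=\|g\|,\qquad y=\|\mathcal J_Zg\|.$$
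Thus $x$ is the speed of the factors, while $y$ is the speed of their product and sets the size of the noise. A subscript $s$ means evaluation at $Z_s$.

### A.1 Proof of Theorem 1

We need three lemmas, which are proved in A.2–A.4. Let $\mathcal Z$ be the set of $Z$ with $F(Z)\le F(Z_0)$ and $\|(U^TU-V^TV)-(U_0^TU_0-V_0^TV_0)\|_2\le\theta/2$.

**Lemma 1 (Geometry).** On $\mathcal Z$ we have $U^TU\succeq\frac\theta2I$ and $\|Z\|\le\rho$, where $\rho=P^{O(1)}$. There is $\Lambda=(P/\lambda)^{O(1)}$ with $\Lambda\ge\max\{100,P/\lambda,F(Z_0),\rho+1\}$ such that:

- (a) For arguments of norm at most $\rho+1$, the maps $\nabla F$ and $\mathcal G_{\Omega'}$ and their first two derivatives are bounded by $\Lambda$.
- (b) On $\mathcal Z$, the numbers $x^2$, $\|g_Ug_V^T\|$ and $\|(H_{\Omega'}-H)g\|$ are at most $\Lambda y$, and $|\langle g,Hg\rangle|\le\Lambda xy$.
- (c) On $\mathcal Z$, every unit eigenvector $v$ of $H$ with eigenvalue at most $-\lambda$ satisfies $\|\mathcal J_Zv\|+x\ge4/\Lambda$.

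From now on, $h\le\Lambda^{-11}$.

**Lemma 2 (One epoch).** For every choice of batches, all snapshots lie in $\mathcal Z$, and the following hold.

- (a) $\|Z_{s+1}-Z_s\|\le2hx_s$ and $F(Z_{s+1})\le F(Z_s)-hx_s^2/2$.
- (b) $\|g_{s+1}-(I-hH_s)g_s\|\le7h^2\Lambda^2x_s$. For fixed batches, the epoch map $\Phi$ satisfies $\|D\Phi(Z)-(I-h\nabla^2F(Z))\|_2\le7h^2\Lambda^2$ whenever $\|Z\|\le\rho$.
- (c) $x_{s+1}\ge x_s-2h\Lambda\min\{x_s,y_s\}$. In particular, $x_{s+1}\ge e^{-3h\Lambda}x_s$.
- (d) Let $v$ be a unit vector with $\|\mathcal J_{Z_s}v\|\ge2/\Lambda$. There is an entry $\omega$, depending only on $Z_s$ and $v$, with the following property. If two runs of the epoch differ only in whether $\omega\in\Omega_1$, the difference $w$ of their outputs satisfies $|\langle v,w\rangle|\ge\Lambda^{-5}\max\{\|w\|,\tau^2y_s\}$.

**Lemma 3 (Escape).** Let $B\ge\max\{\Lambda^3,\log(1/\tau)\}$ be an integer, $K=\lceil1/h\rceil$ and $\epsilon_0\le B^{-14}$. Suppose $e^{-B}\le x_s<\epsilon_0$ and $\lambda_{\min}(H_s)\le-\lambda$. Conditionally on the past, with probability at least $1-2e^{-B}$, we have $x_t\ge\epsilon_0$ for some $s<t\le s+B^{10}K$.

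*Proof (Proof of Theorem 1).* Take $B=\lceil\Lambda^3(\ell+\log(1/\epsilon))\rceil$ and $\epsilon_0=\epsilon B^{-14}$. Then $e^{-B}\le\min\{x_0,\epsilon_0/4\}$.

Follow the run, and call an epoch a *descent epoch* if $x_s\ge\epsilon_0/2$. When we meet a snapshot with $x_s<\epsilon_0/2$, either $s=0$ or $x_{s-1}\ge\epsilon_0/2$. In both cases $x_s\ge e^{-B}$, by Lemma 2(c). If $H_s\succeq-\lambda I$, we are done. Otherwise we apply Lemma 3, and we resume at the first time when $x_t\ge\epsilon_0$.

By Lemma 2(a), there are at most $8\Lambda/(h\epsilon_0^2)$ descent epochs. By Lemma 2(c), each successful escape is followed by at least $1/(5h\Lambda)$ of them. Hence Lemma 3 is applied at most $41\Lambda^2/\epsilon_0^2$ times before we finish or an escape fails. The failure probability is at most $82\Lambda^2\epsilon_0^{-2}e^{-B}\le\delta$. Without a failure, the number of epochs is at most
$$\frac{8\Lambda+82\Lambda^2B^{10}}{h\epsilon_0^2}\le\frac{B^{39}}{h\epsilon^2}.\qquad∎$$

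### A.2 Proof of Lemma 1

Here $\lesssim$ hides a factor $(P/\lambda)^{O(1)}$. On $\mathcal Z$, the bound on $U^TU$ follows from admissibility. Property 1 gives $\gamma\|M\|\le\|M\|_\Omega\le\sqrt{2F(Z_0)}+\sqrt P$. The identity
$$\|Z^TZ\|^2=\|U^TU-V^TV\|^2+4\|M\|^2$$
then bounds $\|Z\|$ by $P^{O(1)}$. Part (a) holds because the maps are cubic and $\|\mathcal H_{\Omega'}\|_2\le P^2$.

For (b), we have $\mathcal J_Zg=GVV^T+UU^TG$. The two terms have inner product $\|U^TGV\|^2\ge0$. Therefore $y\ge\|Ug_V^T\|\ge\sqrt{\theta/2}\,\|g_V\|$. Also $y\le\rho x$. The four bounds follow from these facts and the identities
$$x^2=\langle G,\mathcal J_Zg\rangle,\qquad (H_{\Omega'}-H)g=\mathcal J_Z^*(\mathcal H_{\Omega'}-\mathcal H)\mathcal J_Zg,\qquad \langle g,Hg\rangle=\|\mathcal J_Zg\|_\Omega^2+2\langle g_U,Gg_V\rangle .$$

For (c), let $Hv=-\lambda'v$ with $\lambda'\ge\lambda$, and put $\xi=\|\mathcal J_Zv\|+x$. The first block of (5) reads
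$$\lambda'v_U=-Gv_V-(\mathcal H\mathcal J_Zv)V. \tag{6}$$
Multiplying by $U^T$ and using $U^TG=g_V^T$ gives $\|U^Tv_U\|\lesssim\xi$. Next, $U^TUv_V^T=U^T\mathcal J_Zv-U^Tv_UV^T$ gives $\|v_V\|\lesssim\xi$. Then (6) gives $\|v_U\|\lesssim\xi$. Hence $1\lesssim\xi$.

All the assertions remain true when $\Lambda$ is increased, so one value serves for all of them. ∎

### A.3 Proof of Lemma 2

Consider an epoch from a point $Z$ with $\|Z\|\le\rho$, and let $\mathcal G^k=\mathcal G_{\Omega_k}(Z^k,Z)$.

*Part (a).* Since $\|\mathcal G^k-g\|\le\Lambda\|Z^k-Z\|$, induction gives
$$\|Z^k-Z\|\le2k\tau x,\qquad\|\mathcal G^k-g\|\le2h\Lambda x,\qquad\|Z^m-Z+hg\|\le2h^2\Lambda x. \tag{7}$$
In particular, the inner iterates have norm at most $\rho+1$. Smoothness gives $F(Z^m)\le F(Z)-hx^2+4h^2\Lambda x^2\le F(Z)-hx^2/2$.

In an inner step, the terms of order $\tau$ in $U^TU-V^TV$ cancel. This matrix therefore changes by at most $\tau^2\|\mathcal G^k\|^2\le4\tau^2x^2$ per step, and by at most $8\tau(F(Z)-F(Z^m))$ per epoch. Its total change is at most $8\tau F(Z_0)\le\theta/2$. By induction, all snapshots lie in $\mathcal Z$.

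*Part (b).* We have $g_{s+1}-g_s=\bar H(Z_{s+1}-Z_s)$, where the averaged Hessian $\bar H$ is within $2h\Lambda^2$ of $H_s$. With (7), this gives the first claim.

Let $\Psi^k$ be the derivative of $Z^k$ with respect to $Z$. Then
$$\Psi^{k+1}=\Psi^k-\tau(\partial_1\mathcal G\,\Psi^k+\partial_2\mathcal G),$$
with both derivatives evaluated at $(Z^k,Z)$. Induction gives $\|\Psi^k-I\|_2\le3k\tau\Lambda$. At $(Z,Z)$ we have $\partial_1\mathcal G+\partial_2\mathcal G=H$. So the expression in parentheses is within $3h\Lambda^2+4h\Lambda^2$ of $H$. Summing over $k$ gives the second claim.

*Part (c).* The bound $x_{s+1}\ge x_s-2h\Lambda x_s$ follows from (a). For the other bound, take $Z=Z_s$ and put
$$R^k=Z^k-Z+k\tau g-\tbinom k2\tau^2Hg,\qquad\text{so that}\qquad R^{k+1}-R^k=-\tau(\mathcal G^k-g+k\tau Hg).$$
By Taylor's formula, $\mathcal G^k-g$ differs from $H_{\Omega_k}(Z^k-Z)$ by at most $2h^2\Lambda x^2\le2h^2\Lambda^2y$. Using Lemma 1(b), we obtain
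$$\|R^{k+1}-R^k\|\le\tau\big(2h\Lambda y+\tfrac12h^2\Lambda\|Hg\|+\Lambda\|R^k\|\big).$$
Hence $\|R^m\|\le4h^2\Lambda y+h^3\Lambda\|Hg\|$.

Likewise, $g_{s+1}-g$ differs from $H(Z^m-Z)$ by at most $2h^2\Lambda^2y$. Since $\binom m2\tau^2\ge h^2/4$ and $\|Hg\|\le\Lambda x$,
$$\langle g,g_{s+1}-g\rangle\ge-h\Lambda xy+\big(\tfrac14h^2-h^3\Lambda\big)\|Hg\|^2-6h^2\Lambda^2xy\ge-2h\Lambda xy.$$
The Cauchy–Schwarz inequality gives $x_{s+1}\ge x-2h\Lambda y$.

*Part (d).* The first inner iterate $Z^1=Z_s-\tau g$ does not depend on the batches. Let
$$D=U^1(V^1)^T-\tilde M=-\tau\mathcal J_{Z_s}g+\tau^2g_Ug_V^T,\qquad D'=\mathcal J_{Z^1}v .$$
Both have rank at most $2r$. Moreover, $\|D\|\ge\tau y/2$ by Lemma 1(b), and $\|D'\|\ge2/\Lambda-\tau x\ge1/\Lambda$. Choose $\omega$ by Property 1, and put $a=\tau|\langle A_\omega,D\rangle|/q\ge\tau^2y/\Lambda$. The two values of $Z^2$ differ by $w'=\pm a\mathcal J_{Z^1}^*A_\omega$. Thus
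$$|\langle v,w'\rangle|\ge a\Lambda^{-2},\qquad\|w'\|\le a\Lambda^2. \tag{8}$$
The remaining steps use the same snapshot and the same batches. Therefore
$$\|w-w'\|\le((1+\tau\Lambda)^m-1)\|w'\|\le2h\Lambda^3a\le a\Lambda^{-2}/2,$$
and (d) follows. ∎

### A.4 Proof of Lemma 3

We compare two coupled runs, as Jin et al. (2017) do for perturbed gradient descent. Here the runs differ in a single sampling decision. The noise keeps shrinking and can be much smaller than the gradient, so we repeat the comparison on two time scales.

Renumber the epochs so that $s=0$. Put $H=H_0$ and $T=B^{10}K$, and note that $1\le hK\le2$. Let $v$ be a unit eigenvector for $\lambda_{\min}(H)$.

We say that a run *leaves* at the first $t$ with $x_t\ge\epsilon_0$. Until it leaves, and for $t\le T$, it stays within $2hT\epsilon_0\le\Lambda^{-10}$ of its position at time $0$. During this period, Lemma 2(b) gives
$$\|w_{t+1}-(I-hH)w_t\|\le h\Lambda^{-8}\|w_t\|. \tag{9}$$
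This holds for $w_t=g_t$. It also holds for the difference $w_t$ of two such runs that use the same batches in epoch $t$.

**Step 1: An invariant cone.** Put $\nu=1/(10\Lambda^2)$. The matrix $-H$ has at most $\Lambda$ eigenvalues, and the largest is at least $1/\Lambda$. So some interval $(\alpha,\alpha+5\nu)\subseteq(\frac1{2\Lambda},\frac1\Lambda)$ contains none of them. Let $\Pi$ be the spectral projector of $-H$ for the eigenvalues that are at least $\alpha+5\nu$. Then $\Pi v=v$.

For a sequence satisfying (9), put $a_t=\|\Pi w_t\|$ and $b_t=\|(I-\Pi)w_t\|$. We have two implications.

- **(I)** If $a_t\ge\eta b_t$ with $\eta\in[\Lambda^{-5},1]$, then $a_{t+1}\ge\eta b_{t+1}$ and $a_{t+1}\ge(1+h(\alpha+4\nu))a_t$.
- **(II)** If $a_t\le b_t$, then $b_{t+1}\le(1+h(\alpha+\nu))b_t$.

Indeed, $I-hH$ stretches the range of $\Pi$ by at least $1+h(\alpha+5\nu)$, and its complement by at most $1+h\alpha$. The error in (9) is at most $h\nu a_t$ in case (I), and at most $h\nu b_t$ in case (II).

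Let $\sigma$ be the first time at which the run leaves or $\|\Pi g_t\|\ge\|(I-\Pi)g_t\|$. This is a stopping time.

**Step 2: One trial.** Let $j\in\{1,5\}$ and $W=B^{j+1}K$. Suppose $t<\sigma$, $t+W\le T$ and $y_t\ge e^{-B^j}x_t$. We claim that
$$\Pr(\sigma\le t+W\mid\text{the past at time }t)\ge q. \tag{10}$$
By Lemma 1(c), $\|\mathcal J_{Z_t}v\|\ge4/\Lambda-\epsilon_0-\Lambda^{-10}\ge2/\Lambda$. Take $\omega$ from Lemma 2(d). Fix all future sampling decisions except whether $\omega\in\Omega_1$ in epoch $t$. This leaves two runs, each of conditional probability at least $q$.

Suppose both runs have $\sigma>t+W$. By Lemma 2(d) and (I), their difference $w$ at time $t+W$ satisfies
$$\|\Pi w\|\ge(1+h(\alpha+4\nu))^{W-1}\Lambda^{-5}\tau^2y_t,\qquad\|w\|\le2\Lambda^5\|\Pi w\|.$$
Their gradients differ by $\bar Hw$, where $\|\bar H-H\|_2\le\Lambda^{-9}$. This difference has norm at least $(\alpha-2\Lambda^{-4})\|\Pi w\|\ge\|\Pi w\|/(4\Lambda)$.

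On the other hand, (II) bounds the norm of each gradient by $2(1+h(\alpha+\nu))^Wx_t$. The ratio of the two growth factors is at least $e^{h\nu}$, so
$$e^{h\nu(W-1)}\le32\Lambda^6\tau^{-2}x_t/y_t\le e^{4B^j}.$$
But $h\nu(W-1)\ge\nu B^{j+1}/2\ge5B^j$. This contradiction proves (10).

**Step 3: Repeated trials.** Put $T_1=B^8K$. We show that $\Pr(\sigma>2T_1)\le2e^{-B}$.

Scan the times $t<\min\{\sigma,T_1\}$. If $y_t\ge e^{-B}x_t$, start a *short trial*, with $j=1$, and move ahead $B^2K$ epochs. Otherwise move ahead one epoch. A trial fails if $\sigma$ has not occurred by its end. Consider two events:

- $\mathcal E_1$: at least $B^2$ short trials are started, and the first $B^2$ fail.
- $\mathcal E_2$: $\sigma>T_1$, and $y_t\ge e^{-B^5}x_t$ at all the times $t=iB^6K$ with $0\le i<B^2$.

Apply (10) successively, with $j=1$ for $\mathcal E_1$ and $j=5$ for $\mathcal E_2$. Each event has probability at most $(1-q)^{B^2}\le e^{-B}$.

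Suppose $\sigma>2T_1$ and $\mathcal E_1$ does not occur. Then fewer than $B^2$ short trials are started, and they cover at most $B^4K$ epochs. By Lemma 2(c), $\log x_t$ drops by at most $3h\Lambda$ in each of these epochs. It drops by at most $3h\Lambda e^{-B}$ in each other epoch before $T_1$. Thus, for $t\le T_1$,
$$\log(1/x_t)\le B+6\Lambda B^4+6\Lambda B^8e^{-B}\le B^5-\log\Lambda .$$
Lemma 1(b) now gives $y_t\ge x_t^2/\Lambda\ge e^{-B^5}x_t$, so $\mathcal E_2$ occurs. Hence $\{\sigma>2T_1\}\subseteq\mathcal E_1\cup\mathcal E_2$.

**Step 4: Growth.** Suppose $\sigma\le2T_1$ and the run has not left by time $T$. Then
$$\|\Pi g_\sigma\|\ge x_\sigma/2\ge\tfrac12e^{-B-12\Lambda B^8}\ge e^{-B^9}.$$
By (I) with $\eta=1$, this quantity grows by a factor of at least $e^{h/(4\Lambda)}$ in every later epoch. At least $B^{10}K/2$ epochs remain. So $x_T\ge\exp(B^{10}/(8\Lambda)-B^9)\ge1$, a contradiction. ∎

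### A.5 Proof of Theorem 4

Take $\Lambda=(P/\lambda)^{O(1)}$ large and subtract $\inf F$ from $F$. The derivative bounds in Lemma 1(a) now hold everywhere. On the initial sublevel set, $\|\nabla F\|^2\le2P^2$. So $\|\nabla F\|\le\Lambda$ within distance $1$ of that set, and this neighborhood contains all the points used above. Lemma 2(a) and (b) follow as before.

Define $y=x$. Then Lemma 2(c) and the bound $x^2\le\Lambda y$ are immediate.

It remains to supply the entry $\omega$ in Step 2. Choose it from (4), at the point where the escape begins, with $w=g_t$. The two values of $Z^2$ differ by $w'=\pm\tau^2q^{-1}\bar H_\omega g_t$. Here $\bar H_\omega$ is an average of $\nabla^2f_\omega$ over points within $2\Lambda^{-10}$ of that starting point. Hence (8) holds with $a=\tau^2x_t/q$, and the conclusion of Lemma 2(d) follows. The proofs of Lemma 3 and Theorem 1 use nothing else. ∎

## B Detailed proof material of Theorem 2

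Throughout this section the data are exact. Put $E=UV^T-M^*$ and $\sigma_r=\sigma_r(M^*)$. Let $\mathcal T$ be the tangent space at $M^*$, consisting of the matrices $\bar UY_1^T+Y_2\bar V^T$.

The landscape argument adapts known ideas. The test direction is that of Ge et al. (2017), and McRae (2026) showed that an upper isometry is needed only on $\mathcal T$. We give the details because we need a version for approximately stationary, unbalanced points.

### B.1 Proof of Theorem 2

**Lemma 4 (Sampling).** Under (2), with probability at least $1-\delta_0$:

- (a) $\|D\|_\Omega^2\le\frac{41}{40}\|D\|^2$ for all $D\in\mathcal T$.
- (b) $\|D\|_\Omega^2\ge\frac{39}{40}\|D\|^2$ for all $D$ of rank at most $2r$.
- (c) $|\Omega|\le5N/4$, and Property 1 holds with $\gamma=\beta/(2\sqrt N)$.

The next two lemmas assume only exact data and the hypotheses of Theorem 1.

**Lemma 5 (Alignment).** There is $\Gamma=(P+1/\sigma_r)^{O(1)}\ge1$ with the following property. For every $Z\in\mathcal Z$ there is a factorization $M^*=U^*V^{*T}$ such that $\Delta=Z-[U^*;V^*]$ and $Q=\Delta_U\Delta_V^T$ satisfy $\|Q\|^2\le2\|E\|^2$ and $\|\Delta\|\le\Gamma\|E\|$.

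**Lemma 6 (Local rate).** If $\|E_s\|\le P^{-3}\Gamma^{-2}$, then $\|E_t\|^2\le(1-h/(4P^2\Gamma^2))^{t-s}$ for all $t\ge s$.

*Proof (Proof of Theorem 2).* Work on the event of Lemma 4, where $P\le\bar P^{O(1)}$. Since $\mathcal J_Z\Delta=E+Q$, we have
$$\langle g,\Delta\rangle=\langle E,E+Q\rangle_\Omega,\qquad\langle\Delta,H\Delta\rangle=\|E+Q\|_\Omega^2+2\langle E,Q\rangle_\Omega. \tag{11}$$
Let $D=E-Q=\Delta_UV^{*T}+U^*\Delta_V^T$. Then $D\in\mathcal T$ and $\|D\|^2\le6\|E\|^2$. The columns of $E+D/2$ lie in the span of $U$ and $U^*$, so its rank is at most $2r$. Therefore
$$\begin{aligned}\langle\Delta,H\Delta\rangle-4\langle g,\Delta\rangle&=\|Q\|_\Omega^2-3\|E\|_\Omega^2=\tfrac32\|D\|_\Omega^2-2\|E+D/2\|_\Omega^2\\&\le\tfrac{39}{40}(\|Q\|^2-3\|E\|^2)+\tfrac3{40}\|D\|^2\le-\tfrac12\|E\|^2 .\end{aligned}$$
Take $\lambda=1/(4\Gamma^2)$. This inequality shows that every $(\epsilon',\lambda)$-second-order stationary point in $\mathcal Z$ has $\|E\|\le16\Gamma\epsilon'$. Apply Theorem 1 with $\epsilon'=1/(16P^3\Gamma^3)$, and then Lemma 6. ∎

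### B.2 Proof of Lemma 4

We use the following standard inequalities for independent summands of norm at most $R$.

- *Matrix Chernoff* (Tropp, 2015). If the summands are positive semidefinite $k\times k$ matrices whose means sum to $I$, the sum has norm above $1+t$ with probability at most $ke^{-t^2/(3R)}$, for $t\le1$.
- *Matrix Bernstein* (Tropp, 2015). A sum of centered $n_1\times n_2$ matrices with matrix variance at most $\mathsf v$ has expected operator norm $O(\sqrt{\mathsf v\log2n}+R\log2n)$.
- *Talagrand* (Klein and Rio, 2005). A supremum $Y$ of sums of centered real variables, each sum having variance at most $\mathsf v$, satisfies $\Pr(Y\ge\mathbb EY+t)\le\exp(-t^2/(2\mathsf v+4R\,\mathbb EY+3Rt))$.

By Property 3, the projection of $A_\omega$ onto $\mathcal T$ has squared norm at most $2\mu_0\mu_1rn/N$. Since $\mathbb E\mathcal H=I$, matrix Chernoff gives (a). The scalar Chernoff bound gives $|\Omega|\le5N/4$.

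Now let $\|D\|=1$ and $W=\sqrt{d_1d_2}\,X_LDX_R^T$. The entries of $W$ have mean square $1$, and $\langle A_\omega,D\rangle=W_\omega/\sqrt N$. Let $\pi_i$ be the mean square of row $i$. We derive two deterministic facts from Property 2.

First, at most $\beta d_1$ rows have $\pi_i>1/\beta$, so these rows carry at most $1/200$ of $\|W\|^2$. In each row, the entries with $W_{ij}^2>\pi_i/\beta$ likewise carry at most $1/200$ of that row's squared norm. Hence $\varphi_1(t)=\min\{t^2,\beta^{-2}\}$ has average at least $0.99$ over the entries of $W$.

Second, fewer than $d_1/10$ rows have $\pi_i<\beta$, because any $d_1/10$ or more rows carry at least a $\beta$ fraction of $\|W\|^2$. In each other row, fewer than $d_2/10$ entries have $W_{ij}^2<\beta\pi_i$. Hence
$$\text{at least }81\%\text{ of the entries satisfy }|W_{ij}|\ge\beta. \tag{12}$$
So $\varphi_2(t)=\min\{1,(2|t|/\beta-1)_+\}$ has average at least $0.81$.

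Both functions vanish at $0$, are $2/\beta$-Lipschitz, take values in $[0,\beta^{-2}]$, and have average at most $1$. For either function $\varphi$, put
$$Y=\sup_{\|D\|=1,\ \operatorname{rank}D\le2r}\Big|\frac1N\sum_{i,j}(\mathbf 1_{(i,j)\in\Omega}-p)\varphi(W_{ij})\Big| .$$
Each such $D$ has nuclear norm at most $\sqrt{2r}$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give, with independent signs $\varepsilon_\omega$,
$$\mathbb EY\le\frac{C\sqrt r}{\beta\sqrt N}\,\mathbb E\Big\|\sum_{\omega\in\Omega}\varepsilon_\omega A_\omega\Big\|_2\le\frac{C'}\beta\Big(\sqrt{\frac{rn\log2n}N}+\frac{\mu_1\sqrt r\,n\log2n}N\Big)\le10^{-3}.$$
Here matrix Bernstein is used with $\mathsf v=n$ and $R=\mu_1n/\sqrt N$. Talagrand's inequality with $\mathsf v=R=1/(\beta^2N)$ gives $Y\le0.01$, except with probability $e^{-c\beta^2N}$.

For $\varphi_1$, this proves (b). For $\varphi_2$, it shows that every such $D$ has $|\langle A_\omega,D\rangle|\ge\beta/(2\sqrt N)$ on at least $0.8N$ observed entries. Any two sets of this size in $\Omega$ intersect, which proves (c). ∎

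### B.3 Proofs of Lemmas 5 and 6

*Proof (Proof of Lemma 5).* Apply the change $(U,V)\mapsto(UR,VR^{-T})$ to both factorizations, with $R$ equal to $(U^TU)^{-1/2}$ times an orthogonal matrix. This preserves $E$ and $Q$, and it changes $\|\Delta\|$ by a factor $P^{O(1)}$. So we may assume that $U$ is orthonormal, and that $U^*$ is an orthonormal basis of the column space of $M^*$ with $U^TU^*=\operatorname{diag}(c_i)$. Put $V^*=M^{*T}U^*$. Its columns have norm at least $\sigma_r$.

The spaces $\operatorname{span}(u_i,u_i^*)$ are mutually orthogonal. Hence $\|E\|^2$ and $\|Q\|^2$ split as sums over columns. Fix a column and drop its index. With $a=\|v\|^2+\|v^*\|^2$ and $b=v^Tv^*$, its contributions to these sums are, respectively,
$$\varepsilon^2:=a-2cb=\|v-cv^*\|^2+(1-c^2)\|v^*\|^2\qquad\text{and}\qquad2(1-c)(a-2b).$$
Negating both $u^*$ and $v^*$ negates $c$ and $b$. Since
$$(1-c)(a-2b)\cdot(1+c)(a+2b)=\varepsilon^4-(ca-2b)^2\le\varepsilon^4,$$
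we can choose the sign so that $(1-c)\|v-v^*\|^2\le\varepsilon^2$. This gives $\|Q\|^2\le2\|E\|^2$.

If $c\ge0$, then $(1-c)\|v^*\|^2\le\varepsilon^2$. So $\|u-u^*\|\le\sqrt2\varepsilon/\sigma_r$ and $\|v-v^*\|\le2\varepsilon$. If $c<0$, then $\|v-v^*\|\le\varepsilon$ and $\sigma_r\le(1-c)\|v^*\|\le2\varepsilon$. So $\|u-u^*\|\le2\le4\varepsilon/\sigma_r$. Summing over columns bounds $\|\Delta\|$. ∎

*Proof (Proof of Lemma 6).* Property 1 gives $\|E\|/P\le\|E\|_\Omega\le\sqrt P\|E\|$. Since $F$ decreases, $\|E_t\|\le P^{-3/2}\Gamma^{-2}$ for all $t\ge s$. At these snapshots,
$$\|Q\|_\Omega\le\sqrt P\,\Gamma^2\|E\|^2/2\le\|E\|_\Omega/2 .$$
By (11), $x\,\Gamma P\|E\|_\Omega\ge\langle g,\Delta\rangle\ge\|E\|_\Omega^2/2$. Thus $x^2\ge F/(2P^2\Gamma^2)$. By Lemma 2(a), each epoch multiplies $F$ by at most $1-h/(4P^2\Gamma^2)$. Finally, $\|E_t\|^2\le2P^2F(Z_t)$ and $2P^2F(Z_s)\le1$. ∎

### B.4 Random features

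**Lemma 7.** There is an absolute $\beta>0$ such that, for $d\ge Cn$, a uniformly random $d\times n$ matrix with orthonormal columns is $\beta$-spread with probability at least $1-e^{-cd}$.

*Proof.* Write $X=G(G^TG)^{-1/2}$ with $G$ standard Gaussian. A $k\times n$ Gaussian matrix has norm above $\sqrt k+\sqrt n+t$ with probability at most $e^{-t^2/2}$. For $k\ge n$, the same bound holds for its least singular value falling below $\sqrt k-\sqrt n-t$ (Davidson and Szarek, 2001). So we may assume that the singular values of $G$ lie in $[\sqrt d/2,2\sqrt d]$.

There are at most $e^{\beta d\log(e/\beta)}$ sets with $|S|\le\beta d$. For small $\beta$ and large $C$, a union bound gives $\|G_S\|_2\le\sqrt d/30$ for all of them. Then $\|X_S\|_2^2\le1/200$.

For $|S|=k=\lceil d/10\rceil$ and a unit vector $u$, we have $\Pr(\|G_Su\|\le t\sqrt k)\le(\sqrt e\,t)^k$. Take a union bound over $S$ and a $t/20$-net of the sphere. For a small absolute $t$, the total is at most $2^d(60/t)^n(\sqrt e\,t)^k\le e^{-d}$. Outside this event, $\sigma_{\min}(G_S)\ge t\sqrt d/10$. Hence $X_S^TX_S\succeq(t^2/400)I$, and we take $\beta\le t^2/400$. ∎

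## C Detailed proof material of Theorem 3

As in Du et al. (2017), gradient descent will pass a chain of saddles with geometrically growing waiting times. We realize such a chain by a rank-one least-squares objective.

### C.1 The instance

Let $M^*=e_ne_n^T$, $c_0=10^{-7}$, $w_0=34/c_0$, and
$$w_{ij}=11-\frac{i+j}{2n}+w_0\mathbf 1_{|i-j|\ge2}.$$
We use three groups of rank-one measurements.

1. The matrices $\eta\eta^T/\sqrt{|\Xi|}$ for $\eta\in\Xi$, where $\Xi$ is a four-wise independent family of $O(n^2)$ sign vectors (Alon et al., 1986). They contribute $(\operatorname{tr}D)^2+\operatorname{tr}(D^2)+\|D\|^2-2\sum_iD_{ii}^2$ to $\|D\|_\Omega^2$.
2. All outer products of two rows of a $\beta$-spread orthonormal matrix with $n$ columns and $d_0=O(n)$ rows, which exists by Lemma 7. They contribute $\|D\|^2$. By (12), they give Property 1 with $\gamma=\beta/d_0$.
3. The matrices $(w_{ij}-2+2\cdot\mathbf 1_{i=j})^{1/2}e_ie_j^T$.

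List these measurements as $\xi_k\zeta_k^T$ for $k\le N=O(n^2)$. Choose $d\ge N+n$, polynomial in $n$, so large that $p=N/d^2$ satisfies $\sqrt p\sum_k\xi_k\xi_k^T\preceq I$ and $\sqrt p\sum_k\zeta_k\zeta_k^T\preceq I$. Let $X_L$ consist of the rows $p^{1/4}\xi_k^T$, the rows of $(I-\sqrt p\sum_k\xi_k\xi_k^T)^{1/2}$, and zero rows. Define $X_R$ in the same way, and observe the entries $(k,k)$ for $k\le N$. This IMC instance has exactly the listed measurements.

We have $\|D\|_\Omega^2=(\operatorname{tr}D)^2+\operatorname{tr}(D^2)+\sum w_{ij}D_{ij}^2\ge9\|D\|^2$. For $Z=[u;v]$ and $\psi=u^Tv$,
$$F(Z)=6-\psi+\psi^2-11u_nv_n+\frac12\sum_{i,j}w_{ij}u_i^2v_j^2 .$$
Its derivatives are bounded by absolute constants on $\|Z\|\le4$. With $z_j=(u_j,v_j)^T$, the gradient in $z_j$ is $D_jz_j$, where
$$D_j=\begin{pmatrix}a_j&-\chi_j\\-\chi_j&b_j\end{pmatrix},\quad a_j=\sum_iw_{ij}v_i^2,\quad b_j=\sum_iw_{ij}u_i^2,\quad\chi_j=1-2\psi+11\cdot\mathbf 1_{j=n}.$$

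Let $\mathcal R=\{F\le6-\frac1{30},\ 0\le\|u\|^2-\|v\|^2\le3\}$. The inequalities $F\ge\frac92\|E\|^2$ and $F\ge6-12\|u\|\|v\|$ give $\frac1{360}\le\|u\|\|v\|\le2.2$ on $\mathcal R$. Consequently, on $\mathcal R$,
$$\|Z\|^2\le6,\qquad\min\{\|u\|^2,\|v\|^2\}\ge2c_0,\qquad|\chi_j|\le17. \tag{13}$$

At $[e_1;e_1/12]$ we have $F\le6-\frac{11}{288}$ and $\partial F/\partial v_1\ge\frac1{24}$. Take the ball centered at this point, with a small absolute radius $\varrho\le\sqrt{c_0/e}$. On it, $F\le6-\frac1{30}$, $\|\nabla F\|\ge\frac1{50}$, and $\|u\|^2-\|v\|^2\in[\frac12,2]$.

### C.2 Proof of Theorem 3(a)

Choose $h_0\le1/137$ small enough. A step of size $h_t\le h_0$ from $\mathcal R$ decreases $F$ by at least $h_t\|\nabla F\|^2/2$. It changes $\|u\|^2-\|v\|^2$ by at most $h_t^2\|\nabla F\|^2$. The total change is at most $12h_0$, so gradient descent stays in $\mathcal R$. We may also assume $h_0\|D_j\|_2\le1$ there.

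Put $\Sigma_k=\sum_{j\ge k}\|z_j\|^2$. By (13), $D_j\succeq-17I$ always holds. If $\Sigma_k<c_0$ and $j\ge k+1$, then
$$a_j\ge w_0\sum_{i<k}v_i^2\ge34,$$
and likewise $b_j\ge34$, so $D_j\succeq17I$. Thus a step multiplies $\Sigma_{k+1}$ by at most $e^{34h_t}$ in general, and by at most $e^{-34h_t}$ while $\Sigma_k<c_0$.

Let $T_k$ be the sum of the step sizes used before $\Sigma_k\ge c_0$ first holds, with $T_k=\infty$ if it never does. Initially $\Sigma_k\le c_0/e$ for $k\ge2$. Hence $T_2\ge1/34$ and $T_{k+1}\ge2T_k$. This gives $T_n\ge2^{n-2}/34>2^nh_0$. During the first $2^n$ iterations we therefore have $|u_nv_n|<c_0$, so $\|E\|\ge1/2$. ∎

### C.3 Proof of Theorem 3(b) and of the landscape claim

Let $Z\in\mathcal R$ be $(\epsilon,\lambda)$-second-order stationary, with $\lambda=c_0/(4n)$ and $\epsilon\le c/n^2$ for a small $c$. By (13), some index has $\|z_i\|^2\ge\epsilon$. Let $i$ be the first such index. We claim that $i=n$.

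Suppose $i<n$. Since $\|D_iz_i\|\le\epsilon$, we have $\lambda_{\min}(D_i)\le\sqrt\epsilon$. Taking coordinates outside $1,\dots,n$ to be zero,
$$a_{i+1}-a_i=-\frac{\|v\|^2}{2n}+w_0(v_{i-1}^2-v_{i+2}^2)\le-\frac{c_0}n+w_0\epsilon .$$
The same bound holds for $b_{i+1}-b_i$. Also $|\chi_{i+1}|\ge|\chi_i|$, because $|\psi|\le2.2$. Therefore $\lambda_{\min}(D_{i+1})\le-c_0/(2n)$.

The trace of $D_{i+1}$ is nonnegative, so its other eigenvalue is at least $c_0/(2n)$. This gives $\|z_{i+1}\|\le2n\epsilon/c_0$. The diagonal block of the Hessian for $z_{i+1}$ is $D_{i+1}+O(\|z_{i+1}\|^2)$. It has an eigenvalue below $-\lambda$, a contradiction.

So $Z$ is within $\sqrt{n\epsilon}$ of $[u_ne_n;v_ne_n]$. At points of this form, $F=6(u_nv_n-1)^2$. Smoothness gives $12|u_nv_n-1|\,\|z_n\|=O(\sqrt{n\epsilon})$, and $\|z_n\|^2\ge c_0$. Hence
$$\|E\|=O(\sqrt{n\epsilon}).$$

Every start in the ball is $\frac12$-admissible, with $\mathcal Z\subseteq\mathcal R$ and $P\le\bar P^{O(1)}$. Theorem 1, with $\epsilon=\bar P^{-O(1)}$ small enough, reaches a snapshot to which Lemma 6 applies. This proves (b).

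Finally, let $Z$ be any stationary point. Then $\langle E,uv^T\rangle_\Omega=0$, so $F(Z)\le F(0)=6$ and $|\psi|\le2.2$. If $u=0$ or $v=0$, then $\chi_j\ge1$ forces $Z=0$, where the Hessian block $D_1$ is indefinite. Otherwise, repeat the argument above with $\epsilon=0$ and with $i$ the first index for which $z_i\ne0$. If $i<n$, then $a_{i+1}<a_i$ and $b_{i+1}<b_i$, which give a direction of negative curvature. If $i=n$, then $E=0$. So there are no spurious local minima. ∎
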